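# A Coupled Learning Rule for an Arbitrary Eigenpair without Deflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rules for principal component analysis (PCA) reach the $p$-th eigenpair of an $n\times n$ covariance matrix by also estimating all preceding eigenvectors, which takes about $pn$ variables. We show that this can be avoided. For every $p$ we construct a smooth autonomous learning rule with $O(n\log n\log(2/\gamma))$ variables, where $\gamma$ is a lower bound on the gap around the desired eigenvalue. The rule converges to the $p$-th eigenpair from almost every initial state, and all undesired fixed points are unstable. Its online form needs polynomially many samples. The eigenpair is selected by a bank of oscillators whose rest state is stable only if the number of preceding eigenvalues is correct. The same construction selects the fixed points of an arbitrary Lagrange criterion by their Morse index.

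## 1 Introduction

Neural learning rules for PCA are attractive because they never store the covariance matrix. For the principal eigenpair, one weight vector suffices (Oja, 1982; Möller and Könies, 2004). For the $p$-th eigenpair, the known rules use a chain of $p$ weight vectors. This holds for deflation (Sanger, 1989), for game-based rules (Gemp et al., 2021), and for the rule for an arbitrary eigenpair that Möller (2022) derived in a Lagrange-Newton framework. In the middle of the spectrum, such a chain is as large as the covariance matrix.

The aim of the Lagrange-Newton framework is to turn one chosen saddle point of a criterion into the only attractor. Möller (2022) achieves local selection with the exact Hessian at the desired point, which is not available in applications. The approximation which replaces it depends on all preceding eigenpairs. The same cost appears in general saddle search, where gentlest ascent dynamics (E and Zhou, 2011) and high-index saddle dynamics (Yin et al., 2019; Du and Shi, 2026) carry one vector per unstable direction.

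We show that **a fixed point can be selected by its index with a number of variables that is nearly linear in $n$ and independent of the index**. For a constant gap, $O(n\log n)$ variables suffice, while the eigenvector alone requires $n-1$. To our knowledge, no earlier learning rule has this property.

The ingredients have a history. An eigenvector near a *given* shift can be found by folding the spectrum (Wang and Zunger, 1994). A shift for a given index can be found from matrix factorizations (Lee et al., 2013) or from traces of rational filters (Di Napoli et al., 2016). The trace methods need little memory, but they are sequential programs which step through a list of probe vectors. A learning rule has no such schedule. It has to come to rest, and its rest state has to lose stability whenever the index is wrong.

We obtain this property from fast rotation, which reduces a linear coupling to its diagonal. This mechanism is known from stabilization by rotation (Crauel et al., 2007). Parameters which move only while the system is active are standard in adaptive control (Mårtensson, 1985), and our decay term follows Narendra and Annaswamy (1987). What is new is the use of stability to maintain an eigenvalue count, together with the global analysis of the resulting system.

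Section 2 introduces the notation and section 3 outlines the approach. Section 4 contains the rule and the main theorem, which is proved in section 5. Section 6 treats the online form, and section 7 arbitrary criteria and constraints. Section 8 shows that rules with the customary rotational symmetry cannot achieve this reduction. Section 9 concludes.

## 2 Notation

**Dimensions and parameters:**

- $n\ge2$: data dimension
- $p$: index of the desired eigenpair, $1\le p\le n$
- $\gamma$: gap parameter, $0<\gamma\le1$
- $K=K_1K_2$: number of filter stages, with $K_1=\lceil\log_9(4n)\rceil$ and $K_2=\lceil\log_2(32/\gamma)\rceil$

**Matrices:**

- $C$: covariance matrix, $n\times n$; only symmetry and $\|C\|\le1$ are used
- $\lambda_1\ge\dots\ge\lambda_n$, $v_1,\dots,v_n$: eigenvalues and orthonormal eigenvectors of $C$
- $e_k$: $k$-th unit vector; $\mathbf 1$: vector of ones
- $\Pi=I-\mathbf 1\mathbf 1^T/n$: projection onto the vectors with zero sum

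**Operators:**

- $|\cdot|$, $\|\cdot\|$: Euclidean norm and spectral norm
- $(\cdot)^*$: conjugate transpose; $\mathrm i$: imaginary unit
- $O^*(x)$: a quantity of norm at most $(n/\gamma)^c x$, where $c$ is an absolute constant

Scalars added to matrices stand for multiples of $I$. The **gap condition** is
$$|\lambda_i-\lambda_p|\ge\gamma\quad\text{for all } i\ne p.\tag{1}$$
The other eigenvalues need not be distinct.

A **learning rule** is an autonomous differential equation $\dot z=F(z;C)$, where $F$ is continuously differentiable and *affine in $C$*. This is the averaged form of the online rule in which $C$ is replaced by the outer product of the current data vector. A fixed point is **unstable** if the Jacobian has an eigenvalue with positive real part. Otherwise we call it **stable**.

## 3 Approach

We introduce a **threshold** $h$. The trace of $\operatorname{sign}(C-h)$ counts the eigenvalues above $h$ against those below. It passes the value $2p-1-n$ at $h=\lambda_p$.

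We replace the sign by a **rational filter**
$$f(x)=\sum_{j=1}^K\frac{c_j\,x}{x^2+\omega_j^2},\qquad |f|\le1\ \text{ on }\mathbb R,\qquad f\ge1-\frac1{2n}\ \text{ on }[\gamma/8,4].\tag{2}$$
Lemma 4 in the appendix provides such a filter with positive $c_j,\omega_j$ and $c_j,\omega_j,\omega_j^{-1}=O^*(1)$.

The trace is a sum of $n$ diagonal elements, which would normally require $n$ probe vectors. We place all probes in one complex vector and separate them by **frequency**. Component $k$ oscillates at its own frequency, so after filtering it responds essentially only to the $k$-th diagonal element.

Each diagonal element is compared with a stored **estimate** $d_k$. One oscillator grows if $d_k$ is too small, and a second one grows if it is too large. The sum of the $d_k$ is held at $2p-1-n$. Hence the oscillators can rest stably only if $h$ is close to $\lambda_p$. While they are active, they correct $d$ and $h$.

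Finally, a pair of real vectors **extracts the eigenvector** whose eigenvalue is closest to $h$.

## 4 Learning Rule System

We fix the constants
$$\nu_k=\frac{k\gamma}{8n},\quad \Omega=\operatorname{diag}(\nu_1,\dots,\nu_n),\quad \eta=\frac1{4n},\quad \tau=2p-1-n,\quad \varepsilon=(\gamma/n)^{c_0},$$
where $c_0$ is a sufficiently large absolute constant. In section 5, the exponents hidden in $O^*$ do not depend on $c_0$.

The **counting network** has the variables $y^\pm,u_1^\pm,\dots,u_K^\pm\in\mathbb C^n$, which we collect in a vector $\xi$, together with $d\in\mathbb R^n$ and $\vartheta\in\mathbb R$. We abbreviate
$$h=2\tanh\vartheta,\quad A=C-h,\quad D=\operatorname{diag}(d),\quad b_k=|y_k^+|^2-|y_k^-|^2,\quad \rho=|y^+|^2+|y^-|^2.$$
Its equations are
$$\dot y^\pm=\mathrm i\Omega y^\pm\pm\varepsilon\Big(\sum_j c_ju_j^\pm-Dy^\pm\Big)-\varepsilon(\eta+\rho)\,y^\pm,\tag{3}$$
$$\dot u_j^\pm=-(\omega_j+\mathrm iA)\,u_j^\pm+\mathrm iy^\pm-\varepsilon(\eta+\rho)\,u_j^\pm,\tag{4}$$
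$$\dot d=\varepsilon\,\Pi\Big(b-\frac{\rho}{4n^2}\,d\Big),\qquad \dot\vartheta=\varepsilon^2\,\mathbf 1^Tb.\tag{5}$$
The vector $d$ ranges over the set
$$\mathbf 1^Td=\tau,\qquad |\Pi d|<5n^2.$$
This set is forward invariant: the sum is conserved, and $|b|\le\rho$ implies that $|\Pi d|$ cannot increase while it is at least $4n^2$. In particular, $d=O^*(1)$.

The **extraction network** has the variables $w,s\in\mathbb R^n$ and $l\in\mathbb R$. With $\beta=1-|w|^2-|s|^2$, its equations are
$$\dot w=-As+\beta w,\qquad \dot s=Aw-10s+\beta s,\tag{6}$$
$$\dot l=w^TCw-l\,w^Tw.\tag{7}$$
Equation (7) is the eigenvalue equation of Möller and Könies (2004).

The system (3)–(7) is smooth and affine in $C$. It has
$$N=4nK+7n+1=O\big(n\log n\,\log(2/\gamma)\big)$$
real variables. The index $p$ enters only through the conserved sum $\tau$. An online step takes $O(N)$ operations.

**Theorem 1.** *Let $\|C\|\le1$, and let the gap condition (1) hold.*

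*(a) For almost every initial state, the solution of (3)–(7) converges to a fixed point at which $w$ is a nonzero multiple of $v_p$ and $l=\lambda_p$.*

*(b) Every fixed point which is not of this kind is unstable.*

*Even without (1), for almost every initial state $h$ converges to a limit within $\gamma/4$ of $\lambda_p$.*

## 5 Stability Analysis

The counting network does not depend on the extraction network, so we analyze it first. Sections 5.1–5.3 do not use the gap condition.

### 5.1 Eigenvalue Count

Let $S_j=S_j(h)$ be the matrix with columns
$$S_je_k=(A+\nu_k-\mathrm i\omega_j)^{-1}e_k .$$
Column by column we verify
$$(\omega_j+\mathrm iA)S_j+\mathrm iS_j\Omega=\mathrm iI.\tag{8}$$
We define
$$G=\sum_jc_jS_j,\qquad m_k=\operatorname{Re}G_{kk}=e_k^Tf(A+\nu_k)\,e_k,\qquad \Delta(h)=\mathbf 1^Tm-\tau .$$
By (2), $|m_k|\le1$. The resolvents have norm at most $1/\omega_j$, so $S_j$, $G$, $m$ and their derivatives with respect to $h$ are $O^*(1)$.

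**Lemma 1.** *For $|h|<2$, we have $\Delta(h)\ge\frac12$ if $h\le\lambda_p-\gamma/4$, and $\Delta(h)\le-\frac12$ if $h\ge\lambda_p+\gamma/4$.*

*Proof.* We have
$$\mathbf 1^Tm=\sum_i\sum_k(e_k^Tv_i)^2\,f(\lambda_i-h+\nu_k).$$
For each $i$, the weights $(e_k^Tv_i)^2$ sum to one. Also $0<\nu_k\le\gamma/8$.

In the first case, the argument of $f$ lies in $[\gamma/4,4]$ for all $i\le p$. Hence
$$\mathbf 1^Tm\ge p\Big(1-\frac1{2n}\Big)-(n-p)\ge\tau+\frac12 .$$
In the second case, the argument lies in $[-4,-\gamma/8]$ for all $i\ge p$. Since $f$ is odd,
$$\mathbf 1^Tm\le(p-1)-(n-p+1)\Big(1-\frac1{2n}\Big)\le\tau-\frac12 .\qquad\square$$

### 5.2 Stability Analysis via a Lyapunov Function

We subtract the stationary response of the filters by setting
$$r_j^\pm=u_j^\pm-S_jy^\pm,\qquad g^\pm=(G-D)y^\pm+\sum_jc_jr_j^\pm .$$
By (8), equations (3) and (4) become
$$\dot y^\pm=\mathrm i\Omega y^\pm\pm\varepsilon g^\pm-\varepsilon(\eta+\rho)y^\pm,\tag{9}$$
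$$\dot r_j^\pm=-(\omega_j+\mathrm iA)r_j^\pm\mp\varepsilon S_jg^\pm-\varepsilon(\eta+\rho)r_j^\pm-\dot S_jy^\pm .\tag{10}$$
We write $|r|^2=\sum_{j,\pm}|r_j^\pm|^2$ and $\omega=\min_j\omega_j$. Since $|\dot h|\le2\varepsilon^2\rho$, the time derivatives of $S_j$, $G$ and $m$ are $O^*(\varepsilon^2\rho)$.

**Lemma 2.** *There is a smooth function $V(\xi,d,\vartheta)$, the sum of a positive definite quadratic form in $\xi$ (with coefficients depending on $\vartheta$) and a function of $(d,\vartheta)$, such that*
$$\dot V\le-\kappa|\xi|^2,\qquad \kappa^{-1}=O^*(\varepsilon^{-1}),\qquad |\xi|^2+|\vartheta|=O^*(|V|+\varepsilon^{-1}).$$

*Proof.* We assemble $V$ from three parts.

**Oscillators.** Let $X$ be the Hermitian matrix with zero diagonal and
$$X_{kk'}=\frac{\mathrm i\,(G+G^*)_{kk'}}{\nu_{k'}-\nu_k}\qquad(k\ne k').$$
Then $X=O^*(1)$, $\dot X=O^*(\varepsilon^2\rho)$, and
$$\mathrm i(X\Omega-\Omega X)+G+G^*=2\operatorname{diag}(m).\tag{11}$$
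We define
$$V_1=\tfrac12\sum_\pm(y^\pm)^*(I\pm\varepsilon X)\,y^\pm ,$$
which is at least $\rho/4$ for large $c_0$. When we differentiate along (9), identity (11) removes the off-diagonal part of $G$ at order $\varepsilon$. This leaves
$$\dot V_1=\varepsilon(m-d)^Tb-\varepsilon(\eta+\rho)\rho+O^*(\varepsilon)\,|r|\sqrt\rho+O^*(\varepsilon^2)(\rho+\rho^2).\tag{12}$$

**Filters.** Let $V_2=\frac12|r|^2$. Since $\mathrm iA$ is skew-Hermitian, (10) gives
$$\dot V_2\le-\omega|r|^2-\varepsilon\rho|r|^2+O^*(\varepsilon)\big(|r|\sqrt\rho+|r|^2\big)+O^*(\varepsilon^2)\,\rho^{3/2}|r|.\tag{13}$$

**Adapted variables.** Let
$$V_3=\tfrac12|\Pi(d-m)|^2+\varepsilon^{-1}\Phi(\vartheta),\qquad \Phi(\vartheta)=-\frac1n\int_0^\vartheta\Delta(2\tanh t)\,dt .$$
Because $\mathbf 1^Td=\tau$, we have $\Delta=\mathbf 1^T(m-d)$. Thus (5) gives
$$\dot V_3=\varepsilon(d-m)^T\Pi b+\frac\varepsilon n(d-m)^T\mathbf 1\mathbf 1^Tb-\frac{\varepsilon\rho}{4n^2}(d-m)^T\Pi d-(d-m)^T\Pi\dot m .$$
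The first two terms add up to $\varepsilon(d-m)^Tb$. In the third term, $-(d-m)^T\Pi d\le|m|^2/4\le n/4$. Therefore
$$\dot V_3\le\varepsilon(d-m)^Tb+\tfrac14\varepsilon\eta\rho+O^*(\varepsilon^2)\rho .\tag{14}$$

**Sum.** Let $V=V_1+V_2+V_3$. The terms with $b$ in (12) and (14) cancel. For the mixed terms we use
$$O^*(\varepsilon)|r|\sqrt\rho\le\tfrac14\omega|r|^2+O^*(\varepsilon^2)\rho,\qquad \rho^{3/2}|r|\le\rho^2+\rho|r|^2 .$$
The remaining error terms are $O^*(\varepsilon)|r|^2$ and $O^*(\varepsilon^2)(\rho+\rho^2+\rho|r|^2)$. For large $c_0$, they are absorbed by the negative terms in (12) and (13). We obtain
$$\dot V\le-\tfrac12\omega|r|^2-\tfrac12\varepsilon\eta\rho .$$
Since $|\xi|^2=O^*(\rho+|r|^2)$, this is the asserted inequality.

Finally, $|\Phi'|\le2$ everywhere. For $|\vartheta|\ge1$ we have $|h|>5/4$, so Lemma 1 gives $\Phi'(\vartheta)\operatorname{sign}\vartheta\ge1/(2n)$. Hence $\Phi\ge(|\vartheta|-1)/(2n)-2$, which yields the last assertion. $\square$

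Lemma 2 shows that every solution of the counting network is bounded and satisfies $\int_0^\infty|\xi|^2dt<\infty$. Since $\dot\xi$ is bounded, $\xi\to0$. The derivatives of $d$ and $\vartheta$ are $O^*(|\xi|^2)$, so these variables have bounded variation and converge.

Thus **every solution of the counting network converges to a fixed point**. The fixed points are exactly the states with $\xi=0$.

### 5.3 Stability Analysis via Jacobian

At a fixed point, the Jacobian of the counting network is block diagonal. The block for $(d,\vartheta)$ is zero. We denote the block for $\xi$ by $\mathcal A=\mathcal A(d,h)$.

**Lemma 3.**

*(a) If $|h-\lambda_p|\ge\gamma/4$, then for every $d$ the matrix $\mathcal A$ has an eigenvalue with real part at least $\varepsilon\eta/2$.*

*(b) There is a fixed point with $d=m(h)$. There, all eigenvalues of $\mathcal A$ have negative real part.*

*Proof.* We use the coordinates $(y^\pm,r^\pm)$. The two signs decouple in the linearization of (9) and (10). For each sign, the matrix is $\mathcal A_0+\varepsilon\mathcal A_1$ with $\mathcal A_1=O^*(1)$ and
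$$\mathcal A_0=\operatorname{diag}\big(\mathrm i\Omega,\,-\omega_1-\mathrm iA,\,\dots,\,-\omega_K-\mathrm iA\big).$$
The matrix $\mathcal A_0$ is normal. Each $\mathrm i\nu_k$ is a simple eigenvalue at distance at least $\min\{\omega,\gamma/(8n)\}$ from the others.

By result (R1) in the appendix, $n$ eigenvalues of $\mathcal A_0+\varepsilon\mathcal A_1$ have the real parts
$$\varepsilon\big(\pm(m_k-d_k)-\eta\big)+O^*(\varepsilon^2),\qquad k=1,\dots,n.\tag{15}$$
All other eigenvalues have real part at most $-\omega+O^*(\varepsilon)<0$.

In case (a), Lemma 1 gives $|\sum_k(m_k-d_k)|\ge\frac12$. Hence $|m_k-d_k|\ge2\eta$ for some $k$, and (15) is at least $\varepsilon\eta/2$ for one of the signs.

For (b), Lemma 1 and continuity provide an $h$ with $\Delta(h)=0$. Then $d=m(h)$ is admissible, and all values (15) are negative. $\square$

We apply (R2) to the time-one map of the flow. The initial states whose solutions converge to an unstable fixed point form a null set. Together with section 5.2, this gives
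$$|h(\infty)-\lambda_p|<\gamma/4\quad\text{for almost every initial state}.\tag{16}$$
This is the last assertion of Theorem 1.

### 5.4 Extraction of the Eigenpair

With $\psi=(w,s)$, equation (6) reads
$$\dot\psi=(B+\beta)\psi,\qquad B=\begin{pmatrix}0&-A\\A&-10I\end{pmatrix},\qquad \beta=1-|\psi|^2 .$$
Since $\psi^TB\psi\le0$, the solution stays bounded.

In the eigenbasis of $C$, the matrix $B$ splits into $2\times2$ blocks, one for each $a_i=\lambda_i-h\in(-3,3)$. A block has the eigenvalues
$$\mu_\pm(a)=-5\pm\sqrt{25-a^2}.$$
Its eigenvectors are $(1,\theta)$ and $(\theta,1)$, where $\theta=a/(5+\sqrt{25-a^2})$ and $|\theta|\le\frac13$. The matrix of these eigenvectors has singular values in $[\frac23,\frac43]$.

Suppose that $|h-\lambda_p|\le\gamma/4$. By (1), $|a_i|\ge3\gamma/4$ for $i\ne p$. The eigenvalue $\mu_\star=\mu_+(a_p)$ therefore satisfies
$$\mu_\star\ge-\tfrac1{144},\qquad \mu_\star-\mu\ge\gamma^2/20\ \text{ for each of the other } 2n-1 \text{ eigenvalues }\mu\text{ of }B.\tag{17}$$
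Its eigenvector is $\psi_\star=(v_p,\theta v_p)$.

**Proof of Theorem 1(a).** Fix a solution of the counting network which satisfies (16). Then $\psi(t)$ is a positive scalar multiple of the solution of the linear system $\dot\phi=B(t)\phi$ with the same initial value.

The threshold $h(t)$ has bounded variation, so Levinson's theorem (R3) applies to each block. Together with (17), it shows that $\psi/|\psi|\to\pm\psi_\star/|\psi_\star|$ for all $\psi(0)$ outside a hyperplane. In this case $\psi^TB\psi/|\psi|^2\to\mu_\star$, and
$$\frac{d}{dt}|\psi|^2=2|\psi|^2\big(1+\mu_\star+o(1)-|\psi|^2\big).$$
Hence $|\psi|^2\to1+\mu_\star>0$, and $w$ converges to a nonzero multiple of $v_p$. Equation (7) then gives $l\to\lambda_p$. By Fubini's theorem, the exceptional initial states form a null set. $\square$

**Proof of Theorem 1(b).** The Jacobian of the whole system is block triangular. At a stable fixed point, Lemma 3 therefore gives $|h-\lambda_p|<\gamma/4$. The diagonal block for $\psi$ is $B+\beta-2\psi\psi^T$.

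If $\psi=0$, this block has the eigenvalue $1+\mu_\star>0$. Otherwise, $\psi$ is an eigenvector of $B$ with eigenvalue $-\beta$. The block leaves the line through $\psi$ invariant and acts as $B+\beta$ on the quotient. If $-\beta\ne\mu_\star$, it has the eigenvalue $\mu_\star+\beta$, which is positive by (17).

Stability thus forces $\psi$ to be a nonzero multiple of $\psi_\star$. Equation (7) gives $l=\lambda_p$. $\square$

## 6 Online Learning Rule

We now show that the rule tolerates sampling noise and works in polynomial time. Let $x_1,x_2,\dots$ be independent data vectors with $\mathbb E\,x_tx_t^T=C$ and $|x_t|\le R$, where $R\ge1$. With $F$ given by (3)–(7), the online rule is
$$z\leftarrow z+\alpha F(z;x_tx_t^T)$$
with a constant learning rate $\alpha$.

The set $\xi=0$ is invariant, so a statement for *every* initial state requires a perturbation. As in perturbed gradient descent (Jin et al., 2017), we divide time into epochs. At the start of each epoch we add independent random numbers, uniform in $[-\sigma,\sigma]$, to all real coordinates of $\xi$ and $\psi$.

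**Theorem 2.** *There is an absolute constant $c_1$ with the following property. Let $\|C\|\le1$, let (1) hold, let $0<\delta<1$, and let $M\ge(nR/(\gamma\delta))^{c_1}$ be an integer. Run $M^7$ epochs of $M^{32}$ steps each, with $\alpha=M^{-31}$ and $\sigma=M^{-4}$. Start from any state with coordinates bounded by $R$ and $|\Pi d|\le4n^2$.*

*Then, at the end of an epoch chosen uniformly at random, $\sin\angle(w,v_p)\le\delta$ with probability at least $1-\delta$.*

*Proof.* In this proof, $O^*$ may contain powers of $R$ and $1/\varepsilon$. We ignore $l$, which does not act on the other variables. One step corresponds to time $\alpha$, so an epoch has duration $M$.

**Averaging.** Divide the steps into blocks of $M^{21}$ steps, each of duration $M^{-10}$. By Hoeffding's inequality and a union bound, with probability at least $1-1/M$ the empirical covariance matrix of every block differs from $C$ by at most $M^{-10}$ in every element. We assume this event.

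Suppose that a block starts at a state of size $O^*(1)$. The state then moves by $O^*(M^{-10})$ during the block. Since $F$ is affine in $C$, the linear interpolation between the end points of the blocks satisfies
$$\dot z=F(z;C)+e(t),\qquad |e(t)|=O^*(M^{-10})\le M^{-9}.\tag{18}$$

**Boundedness.** Let $V_0$ and $\psi_0$ be the values after the first perturbation. Consider the region
$$V<V_0+1,\qquad|\Pi d|<5n^2,\qquad|\psi|<|\psi_0|+3 .$$
In this region the state and $\nabla V$ are $O^*(1)$, by Lemma 2 and its proof. We show that the region is never left.

Let $E_k=\int|\xi|^2dt$ over epoch $k$. By (18), the derivative of $|\xi|^2$ has modulus at most $O^*(|\xi|^2)+|e|^2$. Throughout epoch $k$, we therefore have
$$|\xi|^2\le O^*(E_k)+M^{-17}.\tag{19}$$
During the epoch, $V$ changes by at most $-\kappa E_k+O^*(M^{-8})$, and it never exceeds its starting value by more than $O^*(M^{-8})$. Since $V$ is quadratic in $\xi$, the next perturbation raises it by at most
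$$O^*(\sigma|\xi|+\sigma^2)\le\tfrac12\kappa E_k+O^*(M^{-8}),$$
where we used (19). Summing over the epochs gives $V\le V_0+O^*(1/M)$ at all times.

Above $4n^2$, the norm $|\Pi d|$ grows at rate at most $|e|$, so it never exceeds $4n^2+1/M$. The norm $|\psi|$ decreases at rate at least $5$ while it exceeds $2$, so it is at most $2$ at the end of each epoch.

Thus the region is never left. Since $V$ is bounded below, the same summation gives $\sum_kE_k=O^*(1)$.

**Quiet epochs.** We call an epoch *quiet* if $E_k\le M^{-6}$. All but a fraction $O^*(1/M)$ of the epochs are quiet. In a quiet epoch, (19) gives $\xi=O^*(M^{-3})$, and $d$ and $h$ vary by $O^*(M^{-6})$. With $\mathcal A$ and $B$ frozen at the start of the epoch, we get
$$\dot\xi=\mathcal A\xi+O^*(M^{-9}),\qquad \dot\psi=(B+\beta)\psi+O^*(M^{-6}).\tag{20}$$
Below, time is measured from the start of the epoch, just after its perturbation.

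**Wrong threshold.** Suppose that $|h(0)-\lambda_p|\ge\gamma/4$. By Lemma 3, $\mathcal A$ has a left unit eigenvector $a^*$ with an eigenvalue $\mu$ such that $\operatorname{Re}\mu\ge\varepsilon\eta/2$. If the epoch is quiet, (20) gives
$$a^*\xi(0)=e^{-\mu M}a^*\xi(M)-\int_0^Me^{-\mu t}\,O^*(M^{-9})\,dt=O^*(M^{-9}).$$
The vector $a$ depends only on $d$ and $h$, which are not perturbed. Given the past, this bound on $a^*\xi(0)$ therefore has probability $O^*(M^{-9}/\sigma)=O^*(M^{-5})$.

**Correct threshold.** Suppose that $|h(0)-\lambda_p|<\gamma/4$. Expand $\psi$ in the eigenvectors of $B$ from section 5.4. Let $\chi$ be the coefficient of $\psi_\star$, let $\psi'$ collect the other coefficients, and put $\Gamma=|\psi'|/|\chi|$.

Because of the perturbation, $|\chi(0)|\ge M^{-5}$ with probability $1-O^*(1/M)$. Then $\Gamma(0)\le P_0M^5$ for some $1\le P_0=O^*(1)$. Put $\chi_0=M^{-5}/(10P_0)$. In a quiet epoch, as long as $|\chi|\ge\chi_0$, equations (17) and (20) give
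$$\dot\Gamma\le-\frac{\gamma^2}{20}\Gamma+O^*(1/M)(1+\Gamma).\tag{21}$$
In particular, $\Gamma\le P_0M^5$ persists.

If $|\chi|$ reached $\chi_0$, we would have $|\psi|\le\frac43\chi_0(1+\Gamma)<\frac12$, and hence $\beta+\mu_\star>\frac12$. By (20), $|\chi|$ would then be strictly increasing. So $|\chi|\ge\chi_0$ throughout, and (21) gives $\Gamma(M)=O^*(1/M)$. This implies $\sin\angle(w,v_p)=O^*(1/M)$.

The excluded events have total probability $O^*(1/M)$. For large $c_1$, both this probability and the error are at most $\delta$. $\square$

## 7 Arbitrary Criterion and Constraint

In this section, $x\in\mathbb R^n$ denotes the extended variable vector, which contains the original variables and the Lagrange multipliers. Let $J(x)$ be a three times continuously differentiable Lagrange criterion with Hessian $H(x)$. We consider an open set on which $\|H\|\le1$.

We select critical points by the number $p$ of positive eigenvalues of $H$, where $1\le p<n$. This is equivalent to prescribing the Morse index. Indeed, for $q$ equality constraints with independent gradients, the inertia of $H$ is that of the Hessian of the constrained problem, plus $q$ positive and $q$ negative eigenvalues (Gould, 1985).

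We run two counting networks with $C=H(x)$, one for the index $p$ and one for $p+1$. Let $\bar h$ be the mean of their thresholds. In place of the Newton descent we use
$$\dot g=\nabla J(x)-g,\qquad \dot s=\big(H(x)-\bar h\big)g-s,\qquad \dot x=-\tfrac12s .\tag{22}$$
The complete system has $8nK+13n$ variables and is affine in $J$. It requires only gradients and Hessian-vector products.

**Theorem 3.** *Let $x$ be a point at which $H$ is nonsingular and $\lambda_p(H)-\lambda_{p+1}(H)\ge\gamma$. The system has a stable fixed point with this value of $x$ if and only if $\nabla J(x)=0$ and $H(x)$ has exactly $p$ positive eigenvalues. In that case, convergence to $x$ takes place from an open set of initial states.*

*Proof.* At a fixed point, both networks have $\xi=0$ by Lemma 2. Their equations vanish at $\xi=0$ for every $x$, so the Jacobian is block triangular.

If both networks are stable, Lemma 3 places $\bar h$ within $\gamma/4$ of $(\lambda_p+\lambda_{p+1})/2$. Thus $\lambda_{p+1}<\bar h<\lambda_p$, and $H-\bar h$ is invertible. Equation (22) then forces $s=g=\nabla J=0$.

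In the eigenbasis of $H$, the Jacobian of (22) splits into blocks with the characteristic polynomials
$$\mu(\mu+1)^2+k_i,\qquad k_i=\tfrac12\lambda_i(\lambda_i-\bar h),\qquad 0<|k_i|<\tfrac32 .$$
If $k_i<0$, there is a positive root. If $0<k_i<2$, all roots have negative real part by the Hurwitz criterion. Hence stability holds exactly if each $\lambda_i$ has the same sign as $\lambda_i-\bar h$. This means that $H$ has exactly $p$ positive eigenvalues.

Conversely, at such a critical point we choose both networks as in Lemma 3(b) and set $g=s=0$. The nearby fixed points form a manifold of dimension $2n$, parametrized by the two pairs $(d,\vartheta)$. Zero is an eigenvalue of multiplicity $2n$, and all other eigenvalues have negative real part. Result (R4) gives the last assertion. $\square$

The proof also shows how an undesired critical point is left. Once the networks are at a stable rest state, the instability lies in (22) itself, along the Hessian eigenvectors with the wrong sign.

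## 8 Relation to Deflation

Our rule assigns a different frequency to each coordinate axis, so it depends on the coordinate system. Deflation rules do not. The following observation shows that this difference is essential.

We call a rule **rotation symmetric** if its state consists of $q$ vectors in $\mathbb R^n$ and any finite number of scalars, and if it is equivariant in the following sense. When the vectors are multiplied by an orthogonal matrix $Q$ and $C$ is replaced by $QCQ^T$, the vector updates are multiplied by $Q$ and the scalar updates are unchanged. The first vector is the output $w$.

**Proposition 1.** *Consider a rotation-symmetric learning rule. Suppose that, for every covariance matrix with $\|C\|\le1$ which satisfies (1) with $\gamma=1/6$, there is a stable fixed point, and that $w$ is a nonzero multiple of $v_p$ at every stable fixed point. Then*
$$q\ge\min\{p,\lfloor(n-p+1)/2\rfloor\}.$$

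*Proof.* Suppose that $q$ is smaller. Let $C_0$ have the eigenvalue $1$ with multiplicity $p-1$, the simple eigenvalues $5/6$ and $4/6$, and the eigenvalues $1/2$ and $0$ with multiplicity at least $q$ each.

At a stable fixed point, $w$ belongs to the eigenvalue $5/6$. There are only $q-1$ other state vectors. We can therefore choose eigenvectors for $1$, $1/2$ and $0$ which are orthogonal to all state vectors. Let $T$ be their span.

We keep the state fixed and replace the restriction of $C_0$ to $T$ by a symmetric $3\times3$ matrix $Y$. The orthogonal group of $T$ fixes the state. By equivariance, the update has no component in $T$, and its other components are invariant affine functions of $Y$. They depend only on $\operatorname{tr}Y$.

The Jacobian commutes with the reflection $-I_T$, so it splits into two blocks. One block acts on the perturbations of the $q$ vectors within $T$. The other block depends only on $\operatorname{tr}Y$.

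The first block consists of $q^2$ equivariant affine functions of $Y$ with values in the $3\times3$ matrices. By Schur's lemma, each has the form $aI+a'Y$, where $a$ depends only on $\operatorname{tr}Y$ and $a'$ is constant. For fixed trace, the spectrum of this block is thus the union of the spectra of certain matrices $J_0+\lambda J_1$, taken over the eigenvalues $\lambda$ of $Y$.

Now change $Y$ from $\operatorname{diag}(1,\frac12,0)$ to $\frac12I$. The trace is unchanged and $Y$ has no new eigenvalue, so the state remains a stable fixed point. The new matrix satisfies (1), but its $p$-th eigenvalue is $4/6$. Hence $w$ is the wrong eigenvector, a contradiction. $\square$

For $p=\lfloor n/2\rfloor$ and a constant gap, every rotation-symmetric rule therefore needs of the order of $n^2$ variables. The rule of Theorem 1 needs $O(n\log n)$.

## 9 Conclusions and Future Work

The preceding eigenvectors are not needed to learn an arbitrary eigenpair. It suffices to count the preceding eigenvalues, and the count can be maintained by the stability of a rest state with nearly linearly many variables. For PCA this gives convergence from almost every initial state and a polynomial bound for the online rule. For general criteria and constraints it gives local selection by the Morse index.

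The rule needs an upper bound on $\|C\|$ and a lower bound on the gap. Its time scales are widely separated, so it does not provide the uniform convergence speed of a Newton descent. We have not optimized the exponents in Theorem 2 and have not run simulations, and we make no claim of practical speed.

Future work should determine whether the logarithmic factors can be removed, whether $\gamma$ can be adapted automatically, and how much convergence speed must be given up for the reduction in memory.

## Appendix A: Lemmata

### A.1 Rational Filter

The following construction is a variant of that of Newman (1964).

**Lemma 4.** *There is a function of the form (2), with the stated bounds, such that $\gamma/(32K_1)\le\omega_j\le16K_1$ and $0<c_j\le2\omega_j$.*

*Proof.* Take the nodes $a=2^{2-i}$ for $i=0,\dots,K_2-1$, each with multiplicity $2K_1$. Define
$$P(x)=\prod_a(x+a),\qquad f(x)=\frac{P(x)-P(-x)}{P(x)+P(-x)} .$$
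The function $f$ is odd. For $x\ge0$, the ratio $P(-x)/P(x)$ lies in $[0,1]$, so $0\le f(x)\le1$.

For $x\in[\gamma/8,4]$, some node satisfies $a/2\le x\le a$. The ratio is then at most $9^{-K_1}\le1/(4n)$, which gives $f(x)\ge1-1/(2n)$.

On the imaginary axis,
$$f(\mathrm it)=\mathrm i\tan\varphi(t),\qquad\varphi(t)=\sum_a\arctan(t/a).$$
For $t\ge0$, the function $\varphi$ increases from $0$ to $K\pi$. Let $\omega_j$ solve $\varphi(\omega_j)=(j-\frac12)\pi$. The points $\pm\mathrm i\omega_j$ are simple poles with residue $1/\varphi'(\omega_j)$, and they exhaust the $2K$ zeros of the denominator. Since $f$ vanishes at infinity, it has the form (2) with $c_j=2/\varphi'(\omega_j)>0$.

The bounds on $\omega_j$ follow from
$$\frac\pi2\le\varphi(\omega_j)\le\omega_j\sum_a\frac1a\le\frac{32K_1\omega_j}{\gamma},\qquad \frac\pi2\le K\pi-\varphi(\omega_j)\le\frac1{\omega_j}\sum_aa\le\frac{16K_1}{\omega_j}.$$
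Finally, $c_j/(2\omega_j)\le f(\omega_j)\le1$. $\square$

### A.2 Cited Results

**(R1)** (Kato, 1966, chapter II.) Let $\mathcal A_0$ be normal. Every eigenvalue of $\mathcal A_0+E$ lies within $\|E\|$ of an eigenvalue of $\mathcal A_0$. Let $\mu$ be a simple eigenvalue of $\mathcal A_0$ with unit eigenvector $e$, at distance at least $\delta$ from the others. If $\|E\|\le\delta/4$, exactly one eigenvalue of $\mathcal A_0+E$ lies within $\delta/2$ of $\mu$. It equals $\mu+e^*Ee+O(\|E\|^2/\delta)$.

**(R2)** (Lee et al., 2019, Theorem 2.) Consider a continuously differentiable map of a manifold into itself whose Jacobian is nonsingular everywhere. The points whose iterates converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set. The fixed points need not be isolated.

**(R3)** (Coddington and Levinson, 1955, chapter 3, Theorem 8.1.) Let $B(t)$ converge to a matrix with distinct real eigenvalues, and let $\int^\infty\|\dot B\|\,dt<\infty$. Then $\dot\phi=B(t)\phi$ has a basis of solutions of the form $\exp(\int^t\mu_k)\,(\phi_k+o(1))$. Here $\mu_k(t)$ are the eigenvalues of $B(t)$, and $\phi_k$ are the eigenvectors of the limit.

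**(R4)** (Prüss et al., 2009.) Suppose that the fixed points of a $C^1$ vector field form a $C^1$ manifold near a given fixed point. Suppose that its dimension equals the algebraic multiplicity of the eigenvalue zero, and that all other eigenvalues have negative real part. Then every solution which starts sufficiently close converges to a nearby fixed point.
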